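# Worst-Case Contraction Time of the Pseudo-Covariance Recursion with Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many steps a Riccati recursion with randomly dropped measurements can run before it becomes a strict contraction in the Riemannian metric. The dropping process is a stationary two-state Markov chain with fixed transition probabilities in $(0,1)$. The state transition matrices of both modes are invertible, and the mode used when data arrive is controllable and observable. Over all such recursions of dimension $n$, the largest expected contraction time is proved to be of exact order $n^2\ln n$. The lower bound comes from one pair of permutation matrices per dimension, which works for every channel. For independent droppings with arrival probability $p$, the worst case lies, for large $n$, within absolute constant factors of $\frac{1-p}{p}n^2\ln n$. The sensitivity penalization based robust estimator and the Kalman filter have additional structure. For them the worst case is $n\ln n/|\ln(1-\gamma_{st})|+O(n)$, where $\gamma_{st}$ is the stationary arrival probability. The lower bounds also apply to convergence to the stationary distribution, uniformly over initial values. The upper bounds concern the onset of contraction, not its strength.

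## I. Introduction

When plant outputs reach a state estimator over an unreliable network, the matrix that determines the estimator gain becomes a random process [3]. Its stationary distribution is a natural performance measure. That measure is useful only after the estimator has forgotten its initial value.

Bougerol [4] showed that Riccati maps are nonexpansive in a Riemannian metric, and that a composition of them is a strict contraction when its two Gramians are nonsingular. For the Kalman filter with intermittent observations, convergence to a stationary distribution was established in [5]–[7]. Zhou [2] obtained corresponding results for the pseudo-covariance matrix (PCM) of a robust state estimator, abbreviated RSEIO, whose state transition matrix changes when a measurement arrives. In [1], exponential forgetting is derived for this PCM and used to approximate its stationary distribution. The only hypotheses on the system are that both transition matrices are invertible and that the arrival mode, called the modified plant, is controllable and observable.

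These results do not say when forgetting begins. The proof of Theorem 1 in the preprint [1] lets every arrival contract distances by a factor $\alpha_{1h}<1$. By Lemma 2 below, this holds only when the input and output matrices of the modified plant both have rank $n$. The limit asserted in that theorem remains true, since $n$ consecutive arrivals do contract; this is the argument used in [5]. However, the waiting time for such a run is exponential in $n$.

This paper finds the true worst-case waiting time.

1. Under the hypotheses of [1], it is of order $n^2\ln n$ for every fixed channel, however reliable (Theorems 2 and 3). For independent droppings, its dependence on the arrival probability is also found (Theorem 4).
2. The matrices of RSEIO satisfy two relations that [1] does not use. These reduce the worst case to $n\ln n/|\ln(1-\gamma_{st})|+O(n)$, and a Kalman filter attains this value (Theorem 1).

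The $n^2\ln n$ example is therefore not itself an RSEIO. It is the Kalman filter of a Markov jump plant, and it marks the limit of every argument that uses only the hypotheses of [1].

Among related results, Mason and Girard [8] bound the length of the shortest controllable sequence of a switched system. Such a bound guarantees a random sequence only an exponentially small chance of success. Observability under adversarial losses is studied in [9]. Anti-concentration for random matrix products, uniform in the generators in a fixed dimension, is studied in [10]. For permutation matrices, an $O(n^2\ln n)$ bound follows from hitting time estimates on Eulerian digraphs [11]. I know of no published polynomial bound for general invertible matrices, and of no lower bound of order $n^2\ln n$.

Several ideas are borrowed. The upper bound in Theorem 1 is a matroid sampling argument of the kind used by Karger [12]. Theorems 3 and 4 carry the methods of Lovász and Simonovits [13] and Morris and Peres [14] from sets to subspaces. The example uses a persistent random walk in a random environment [15], and its analysis resembles the one-block estimate of [16].

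Section II gives preliminaries. Section III treats RSEIO, and Section IV the general recursion. Section V draws consequences for the stationary distribution, and Section VI concludes. The longer proofs are in the appendix.

PDM stands for positive definite matrix, $\|\cdot\|$ for the spectral norm, and $\operatorname{avg}$ for the uniform average over a finite set. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the channel.

## II. The Recursion and Some Preliminaries

Let $\gamma_k=1$ denote an arrival and $\gamma_k=0$ a loss. The process $(\gamma_k)_{k\in\mathbb Z}$ is a stationary Markov chain with transition probabilities $p_{ij}$, where $p_{11}=\alpha$ and $p_{00}=\beta$ lie in $(0,1)$. Its stationary probabilities are
$$\pi_1=\gamma_{st}=\frac{1-\beta}{2-\alpha-\beta},\qquad \pi_0=1-\gamma_{st}.$$
Write $A_i,G_i,H_1$ for the matrices $A^{[i]},G^{[i]},H^{[1]}$ of [1], and put $H_0=0$. The PCM is $P_k=\Phi_k(P_0)$, where
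$$f_i(X)=\left[(A_iXA_i^T+G_iG_i^T)^{-1}+H_i^TH_i\right]^{-1},\qquad \Phi_k=f_{\gamma_k}\circ\cdots\circ f_{\gamma_1}.$$
Let $\mathcal G_n$ be the class of $n$-dimensional systems in which $A_0$ and $A_1$ are invertible, $(A_1,G_1)$ is controllable and $(H_1,A_1)$ is observable.

The Riemannian distance between PDMs is $\delta(X,Y)=[\sum_i\ln^2\lambda_i(XY^{-1})]^{1/2}$. It is invariant under inversion, and
$$\delta(X,Y)\ge\left|\ln\frac{x^TXx}{x^TYx}\right|\qquad(x\ne0).\tag{1}$$
The **contraction time** is
$$\tau=\min\{k:\operatorname{Lip}(\Phi_k)<1\},\qquad \operatorname{Lip}(\Phi_k)=\sup_{X\ne Y}\frac{\delta(\Phi_k(X),\Phi_k(Y))}{\delta(X,Y)}.$$

Define random subspaces by $U_0=V_0=\mathbb R^n$ and
$$U_k=A_{\gamma_k}U_{k-1}\cap\ker H_{\gamma_k},\qquad V_k=A_{\gamma_k}^{-T}V_{k-1}\cap\ker G_{\gamma_k}^T.\tag{2}$$
Then $U_k=0$ exactly when the observability Gramian of the first $k$ steps is nonsingular. Likewise, $V_k$ is the kernel of the controllability Gramian.

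**Lemma 1** ([4]; see also [2, Lemma 2]). If $A_0$ and $A_1$ are invertible, then $\operatorname{Lip}(\Phi_k)\le1$. The inequality is strict if $U_k=V_k=0$.

The converse is elementary.

**Lemma 2.** If $U_k\ne0$ or $V_k\ne0$, then $\operatorname{Lip}(\Phi_k)=1$. Hence $\tau=\min\{k:U_k=V_k=0\}$.

**Proof:** If $U_k\neq0$, there are nonzero vectors $x_j=A_{\gamma_j}x_{j-1}$ with $|x_0|=1$ and $H_{\gamma_j}x_j=0$ for $1\le j\le k$. For every initial value,
$$x_j^TP_j^{-1}x_j=x_j^T(A_{\gamma_j}P_{j-1}A_{\gamma_j}^T+G_{\gamma_j}G_{\gamma_j}^T)^{-1}x_j\le x_{j-1}^TP_{j-1}^{-1}x_{j-1}.\tag{3}$$
Take $X_s=I+sx_0x_0^T$. Then $\delta(X_s,I)=\ln(1+s)$ and $x_k^T\Phi_k(X_s)^{-1}x_k\le1/(1+s)$. By (1),
$$\delta(\Phi_k(X_s),\Phi_k(I))\ge\ln(1+s)+\ln\left(x_k^T\Phi_k(I)^{-1}x_k\right).$$
Letting $s\to\infty$ gives the claim.

If $V_k\ne0$, take nonzero $x_j=A_{\gamma_j}^{-T}x_{j-1}$ with $G_{\gamma_j}^Tx_j=0$. Then $x_j^TP_jx_j\le x_{j-1}^TP_{j-1}x_{j-1}$, and the same argument applies to the initial value $X_s^{-1}$. ◇

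## III. Contraction Time of the Robust Estimator

RSEIO is built from nominal matrices $A,B,C$, noise covariances $Q,R>0$, sensitivity matrices $S,T$ and a parameter $\lambda\ge0$. Following [1], put
$$\check Q=(Q^{-1}+\lambda T^TT)^{-1},\qquad \check A=A-\lambda B\check QT^TS,$$
$$\tilde B=\check A^{-1}B,\qquad \tilde S=\sqrt\lambda\,(I+\lambda TQT^T)^{-1/2}S,$$
where $\check A$ is assumed invertible. Then $A_0=A$, $G_0=BQ^{1/2}$, and
$$A_1=\check A+B\check Q\tilde B^T\tilde S^T\tilde S,\qquad G_1=B\tilde Q^{1/2},\qquad H_1=\tilde R^{-1/2}\begin{bmatrix}\tilde S\check A^{-1}\\ C\end{bmatrix}.$$
Here $\tilde Q$ and $\tilde R$ are PDMs whose formulas are not needed. Let $\mathcal R_n$ consist of the members of $\mathcal G_n$ that arise in this way. The choice $S=0$, $T=0$ gives the Kalman filter.

**Lemma 3.** For a system in $\mathcal R_n$, $V_n=0$ for every dropping sequence. Moreover, with $K=\ker(H_1A_1)$,
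$$U_k=A^kW_k,\qquad W_k=\bigcap_{1\le j\le k,\ \gamma_j=1}A^{1-j}K.\tag{4}$$

**Proof:** The range of $A_1-A_0$ lies in that of $B$, and $\ker G_0^T=\ker G_1^T=\ker B^T$. Hence
$$V_k=\{y\in\ker B^T:A_{\gamma_k}^Ty\in V_{k-1}\}$$
does not depend on the dropping sequence. Controllability gives $V_n=0$.

Next,
$$\tilde S\check A^{-1}A_1=(I+\tilde S\tilde B\check Q\tilde B^T\tilde S^T)\tilde S.$$
So $x\in K$ implies $\tilde Sx=0$, and therefore $A_1x=Ax$. An arrival thus gives $U_k=A(U_{k-1}\cap K)$, while a loss gives $U_k=AU_{k-1}$. This proves (4). ◇

**Theorem 1.** For fixed $\alpha,\beta\in(0,1)$,
$$\sup_{\mathcal R_n}\mathbf E\,\tau=\frac{n\ln n}{|\ln\pi_0|}+O(n).$$
This value is attained, up to $O(n)$, by the Kalman filter in which $A$ is a cyclic shift, $B=C^T$ is a coordinate vector and $Q=R=1$. For that filter and each fixed $\epsilon>0$, $\Pr(U_k\ne0)\to1$ if $k\le(1-\epsilon)n\ln n/|\ln\pi_0|$.

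The proof is in the appendix. Burstiness of the channel affects only the $O(n)$ term.

## IV. Contraction Time of the General Recursion

Without Lemma 3, a loss can move an unobserved direction away from the sensor. Such a direction may then diffuse for about $n^2$ steps. To gain a further factor $\ln n$, many directions must diffuse almost independently, although one binary sequence drives them all. The following construction achieves this.

Let $n\ge12$, $N=\lfloor n/4\rfloor$, and let $\mathcal Z$ be the set of half-integers modulo $2N$. Write $z\in\mathcal Z$ as $z=d(a-\frac12)$, with *cell* $a\in\{1,\dots,N\}$ and *direction* $d=\pm1$. Some cells are marked, and $\mathcal M=-\mathcal M$ is the set of points in marked cells. Define permutations of $\mathcal Z$ by
$$u(z)=z+1,\qquad r(z)=-z,\qquad m(z)=\begin{cases}-z,&z\in\mathcal M,\\ z,&z\notin\mathcal M,\end{cases}$$
and permutations of $\mathcal Z\times\{0,1\}$ by
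$$\begin{aligned}\sigma_1(z,0)&=(z,1),&\qquad\sigma_1(z,1)&=(u(z),0),\\ \sigma_0(z,0)&=(m(z),1),&\sigma_0(z,1)&=(r(z),0).\end{aligned}$$
Then $\sigma_1$ is a single cycle of length $4N$. Put $o=(\frac12,0)$. If $n>4N$, insert the remaining $n-4N$ points into this cycle directly after $o$, and let $\sigma_0$ fix them. With $e_x$ denoting coordinate vectors, set
$$A_ie_x=e_{\sigma_i(x)},\qquad G_1=H_1^T=e_o,\qquad G_0\ \text{arbitrary}.\tag{5}$$
This system belongs to $\mathcal G_n$. Without losses its contraction time is $n$.

Put $\omega_t=(\gamma_{2t-1},\gamma_{2t})$. Two steps send $(z,0)$ to $(s_{\omega_t}(z),0)$, provided $z$ is not in cell 1, where
$$s_{11}=u,\qquad s_{01}=um,\qquad s_{10}=r,\qquad s_{00}=rm.$$
Let $\mathcal Z^\circ$ be the set of points with $1<a<N$. Place a particle at each of them, and remove a particle when it leaves $\mathcal Z^\circ$. The occupation function is
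$$\eta_0=1_{\mathcal Z^\circ},\qquad \eta_{t+1}(z)=1_{\mathcal Z^\circ}(z)\,\eta_t(s_{\omega_{t+1}}^{-1}z).$$
A surviving particle has never visited $o$. Therefore
$$\eta_t\not\equiv0\quad\Longrightarrow\quad U_{2t}\ne0.\tag{6}$$

The marks serve to keep the two directions balanced among the survivors. Write $\langle\eta,w\rangle=\operatorname{avg}_z\eta(z)w(z)$.

**Lemma 4.** The set $\mathcal M$ can be chosen, independently of the channel, so that for every $L\ge N^2$ and every $w:\mathcal Z\to[-1,1]$ with $w(-z)=-w(z)$,
$$\frac1L\sum_{t=0}^{L-1}\mathbf E\langle\eta_t,w\rangle^2=O\!\left(\frac{\ln^2N}{N}\right).$$

This leads to the main lower bound.

**Theorem 2.** Take the system (5) with the marks of Lemma 4. For all $\alpha,\beta\in(0,1)$ there is $c=c(\alpha,\beta)>0$ such that, with $k=\lfloor cn^2\ln n\rfloor$,
$$\Pr(\tau>k)\ge\Pr(U_k\ne0)\ge1-O(n^{-1/2}\ln^3n).$$
For independent droppings with arrival probability $p=1-q$, one may take $c=q/(2600p)$.

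No choice of invertible matrices gives a larger order. The upper bound holds for any finite number of modes.

**Theorem 3.** Let $\gamma_k$ be a stationary irreducible Markov chain on a finite set, with stationary probabilities $\pi_i$ and transition probabilities $p_{ij}$. Let the $n\times n$ matrices $A_i$ be invertible, and let $K_i$ be subspaces of $\mathbb R^n$. Define $U_0=\mathbb R^n$ and $U_k=A_{\gamma_k}U_{k-1}\cap K_{\gamma_k}$. If $\Pr(U_k=0)>0$ for some $k$, then for all $k\ge0$,
$$\mathbf E\dim U_{k+1}\le n\left(1-\frac{\kappa}{4n^2}\right)^k,\qquad \kappa=\min_{p_{ij}>0}\pi_i^2p_{ij}.$$

**Corollary 1.** For fixed $\alpha,\beta\in(0,1)$, $\ \sup_{\mathcal G_n}\mathbf E\,\tau=\Theta(n^2\ln n)$.

**Proof:** A run of $n$ arrivals annihilates both subspaces in (2), so Theorem 3 applies to both. Lemma 2 gives
$$\Pr(\tau>k+1)\le2ne^{-\kappa k/(4n^2)}.$$
Summing yields $\mathbf E\tau\le2+4\kappa^{-1}n^2(1+\ln2n)$. Theorem 2 gives the lower bound. ◇

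The constant in Theorem 3 does not improve as losses become rare. For independent droppings, controllability and observability of the arrival mode give the correct dependence.

**Theorem 4.** Let the droppings be independent, with arrival probability $p=1-q\in(0,1)$. If $n\ge\lceil p/q\rceil$, every system in $\mathcal G_n$ satisfies
$$\mathbf E\tau\le n+696\,\frac qp\,n^2(1+\ln2n).$$
Together with Theorem 2, this gives, for all $n\ge n_0(p)$,
$$\frac1{2700}\,\frac qp\le\frac{\sup_{\mathcal G_n}\mathbf E\tau}{n^2\ln n}\le700\,\frac qp.$$

Invertibility of $A_0$ cannot be dropped from the upper bounds. Take $A_1e_i=e_{i+1}$ cyclically, $H_1=e_n^T$, $G_0=G_1=I$, and $A_0e_i=e_1$ for all $i$. The trajectory from $e_1$ stays unobserved until $n-1$ consecutive arrivals occur. Inequality (3) still holds, so $\operatorname{Lip}(\Phi_k)\ge1$ until then. Hence $\Pr(\tau\le k)\le k\alpha^{n-2}$, and the contraction time is exponential in $n$.

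## V. Consequences for the Stationary Distribution

Let $P^\star$ be the fixed point of $f_1$. Let $P_\infty$ have the law of the stationary solution of the recursion, which exists for systems in $\mathcal G_n$ by [4]. The quantity approximated in [1] is
$$F(\varepsilon)=\Pr\{\delta(P_\infty,P^\star)\le\varepsilon\}.$$

**Corollary 2.** Fix $\alpha,\beta\in(0,1)$.

(a) For every system in $\mathcal G_n$,
$$\sup_{P_0>0}\ \sup_{\varepsilon}\ \left|\Pr\{\delta(P_k,P^\star)\le\varepsilon\}-F(\varepsilon)\right|\ge\Pr(U_k\ne0).$$
The left side therefore tends to $1$ for the examples and times in Theorems 1 and 2.

(b) Take the system of Theorem 2 with $G_0=I$. There is $c'>0$ such that, with probability tending to $1$, $P_\infty$ has distance at least $\ln2$ from every matrix reachable from $P^\star$ in at most $c'n^2\ln n$ steps.

**Proof:** (a) Take $P_0=sI$. By (3), $\delta(P_k,P^\star)\to\infty$ on $\{U_k\ne0\}$ as $s\to\infty$. Then let $\varepsilon\to\infty$.

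(b) Direct substitution gives $P^\star=\frac{\sqrt5-1}2I$. Also $\|f_i(X)\|\le\|X\|+1$. So a matrix reached from $P^\star$ in $j$ steps has norm at most $j+1$.

Now run the stationary solution for $k=\lfloor cn^2\ln n\rfloor$ steps. On $\{U_k\neq0\}$, take an unobserved trajectory of unit vectors $x_j$, and put $h_j=1/(x_j^TP_j^{-1}x_j)$. This is the largest $h$ with $P_j\ge hx_jx_j^T$. By (3), $h_j$ never decreases. Since $G_0=I$, it grows by at least $1$ at each loss.

Theorem 2 and the law of large numbers now give $\|P_k\|\ge\pi_0k/2$ with probability tending to $1$. The claim follows from (1) with $c'=c\pi_0/5$. ◇

In this example, even a complete enumeration of all dropping sequences from $P^\star$, to depth $c'n^2\ln n$, stays away from almost all of the stationary mass.

## VI. Concluding Remarks

For a fixed Markov channel with $\alpha,\beta\in(0,1)$, the hypotheses of [1] give contraction in $O(n^2\ln n)$ expected steps, and this order cannot be improved. The additional structure of RSEIO saves a factor of order $n$ and no more.

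The leading constant for the general class is not determined here. It would also be useful to bound the contraction factor at time $\tau$ under quantitative assumptions on the matrices.

## Appendix: Proofs of the Technical Results

### Proof of Theorem 1

Choose an integer $g=O(\ln n)$, $g\ge1$, with $|\alpha+\beta-1|^g\le\pi_0/n$. The $d$-step transition probabilities then satisfy
$$|p^{(d)}_{i0}-\pi_0|\le\pi_0/n\qquad(d\ge g).\tag{a.1}$$

*Upper bound.* Put $K^{(j)}=A^{1-j}K$. By observability and (4), any $n$ consecutive subspaces $K^{(j)}$ have zero intersection.

Condition on the channel up to time $k$, and consider the block $k+g<j\le k+g+n$. Intersect $W_k$ with all the $K^{(j)}$ of this block in order. Let $d_j$ be the drop in dimension at index $j$, so that $\sum_jd_j=\dim W_k$.

The codimension of $W\cap K^{(j)}$ in $W$ is nondecreasing in $W$. Hence, if only the indices with $\gamma_j=1$ are used, each of them still causes a drop of at least $d_j$. It follows that
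$$\dim W_{k+g+n}\le\sum_jd_j(1-\gamma_j).$$
Put $\vartheta=\pi_0(1+1/n)$, which is bounded away from $1$ for large $n$. By (a.1), $\mathbf E\dim W_{h(n+g)}\le n\vartheta^h$. Since $V_n=0$,
$$\mathbf E\tau\le n+(n+g)\sum_{h\ge0}\min(1,n\vartheta^h)=\frac{n\ln n}{|\ln\pi_0|}+O(n).$$

*Lower bound.* For the cyclic shift, $U_{hn}\ne0$ exactly when one of the events
$$E_i=\{\gamma_i=\gamma_{i+n}=\dots=\gamma_{i+(h-1)n}=0\},\qquad1\le i\le n,$$
occurs. Put $h_0=\lfloor\ln n/|\ln\pi_0|\rfloor$ and take $h_0/2\le h\le h_0$.

By (a.1), $\Pr(E_i)=\pi_0^h(1+O(h/n))$. If $i$ and $j$ have cyclic distance at least $g$, then likewise $\Pr(E_i\cap E_j)=\pi_0^{2h}(1+O(h/n))$.

For the other pairs $i\ne j$, short and long gaps alternate among the $2h$ instants. Each short gap contributes a factor at most $\bar p=\max(\beta,1-\alpha)<1$. So $\Pr(E_i\cap E_j)=O(\pi_0^h\bar p^{\,h-1})$. There are $O(ng)$ such pairs, and $g\bar p^{\,h-1}=O(1)$.

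Chebyshev's inequality for $\sum_i1_{E_i}$ now gives
$$\Pr(U_{hn}=0)=O\!\left(\frac1{n\pi_0^h}+\frac hn\right)=O\!\left(\pi_0^{h_0-h}+\frac{\ln n}n\right).$$
This proves the last assertion of the theorem. The left side is nondecreasing in $h$, so its sum over $1\le h\le h_0$ is $O(1)$. Hence
$$\mathbf E\tau\ge n\sum_{h=1}^{h_0}\Pr(U_{hn}\ne0)\ge nh_0-O(n).\qquad\Diamond$$

### Proof of Lemma 4

All permutations act on pairs $(z,z')$ coordinatewise.

*Step 1: short words that reverse only one of two particles.* The permutation $m_j=u^{-j}mu^j$ sends $z$ to $-z-2j$ if $z+j\in\mathcal M$, and fixes $z$ otherwise. Put $g_j=m_{2j}m_{3j}m_j$. Suppose that
$$z+j,\ z-j,\ z-2j\in\mathcal M,\qquad z'+j,\ z'+2j,\ z'+3j\notin\mathcal M.\tag{a.2}$$
Then $g_j$ fixes $z'$, while its three factors act on $z$ by
$$z\mapsto-z-2j\mapsto z-4j\mapsto-z.$$

Let $l=\lceil64\ln N\rceil$. Call $(z,z')$ *good* if (a.2) holds for some integer $j\in(2l,3l]$.

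Mark the cells independently with probability $1/2$. Apart from a fraction $O(l/N)$ of pairs, the cells of $z$ and $z'$ are more than $18l$ from each other and from both ends. For such a pair, the $6l$ cells occurring in (a.2) as $j$ varies are distinct. The pair therefore fails to be good with probability $(63/64)^l\le1/N$.

Hence some $\mathcal M$ makes all but a fraction $O(l/N)$ of pairs good. Fix it. Since $u=s_{11}$ and $m=s_{11}^{-1}s_{01}$, each $g_j$ is a word of length $O(l)$ in the $s_\omega^{\pm1}$.

*Step 2: the averaged two-point function is almost invariant.* The chain $\omega_t$ has four states. Let $\nu$ be its stationary law, and let
$$\hat p(\omega,\omega')=\Pr(\omega_t=\omega'\mid\omega_{t+1}=\omega).$$
All these probabilities are positive. Define functions from $\mathcal Z^2$ to $[0,1]$ by
$$\rho^\omega(z,z')=\frac1L\sum_{t=0}^{L-1}\mathbf E[\eta_t(z)\eta_t(z')\mid\omega_t=\omega],\qquad \hat\rho^\omega=\sum_{\omega'}\hat p(\omega,\omega')\rho^{\omega'},$$
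and put $\rho=\sum_\omega\nu_\omega\rho^\omega=\sum_\omega\nu_\omega\hat\rho^\omega$. Norms below refer to the uniform probability on $\mathcal Z^2$.

Since $\eta_{t+1}\circ s_{\omega_{t+1}}\le\eta_t$, the Markov property gives
$$\rho^\omega\circ s_\omega\le\hat\rho^\omega+1/L.\tag{a.3}$$
The term $1/L$ accounts for $t=0$. Permutations preserve averages, so the slack in (a.3) has mean $1/L$ over $\omega\sim\nu$ and $\mathcal Z^2$. Thus
$$\sum_\omega\nu_\omega\|\rho^\omega\circ s_\omega-\hat\rho^\omega\|_1\le2/L.$$
Squaring (a.3) and averaging gives
$$\sum_{\omega,\omega'}\nu_\omega\hat p(\omega,\omega')\|\rho^{\omega'}-\hat\rho^\omega\|_2^2=\sum_\omega\nu_\omega\left(\|\rho^\omega\|_2^2-\|\hat\rho^\omega\|_2^2\right)\le3/L.$$
So all the functions $\rho^\omega$, $\hat\rho^\omega$ and $\rho$ lie within $O(L^{-1/2})$ of each other in $\|\cdot\|_1$. Combining the two estimates,
$$\|\rho\circ s_\omega^{\pm1}-\rho\|_1=O(L^{-1/2}).$$
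By the triangle inequality, $\|\rho\circ g_j-\rho\|_1=O(lL^{-1/2})$.

*Step 3: cancellation.* Each good pair is sent to $(-z,z')$ by one of the $l$ words $g_j$. Therefore
$$\operatorname{avg}_{z,z'}|\rho(-z,z')-\rho(z,z')|=O(l/N+l^2L^{-1/2})=O(\ln^2N/N).$$
Since $w$ is odd,
$$\frac1L\sum_{t<L}\mathbf E\langle\eta_t,w\rangle^2=\frac12\operatorname{avg}_{z,z'}\,[\rho(z,z')-\rho(-z,z')]\,w(z)w(z').$$
This gives the stated bound. ◇

### Proof of Theorem 2

*Step 1: a martingale coordinate for one particle.* Consider a particle in an interior cell $a$ with direction $d$. Let the current channel state be $i$ and the next two be $(j,j')$.

Put $\epsilon_a(j)=-1$ if $j=0$ and $a$ is marked, and $\epsilon_a(j)=1$ otherwise. With $d'=d\epsilon_a(j)$, the new cell and direction are $(a+d',d')$ if $j'=1$, and $(a,-d')$ if $j'=0$.

Let $d\theta_a(i)$ be the mean direction in which the particle first leaves its cell. Conditioning on the next two steps gives
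$$\theta_a(i)=\mathbf E\left[\epsilon_a(j)\big(j'-(1-j')\theta_a(0)\big)\,\middle|\,i\right].\tag{a.4}$$
The sequences $11$ and $1011$ produce opposite exits, so $|\theta_a(i)|<1$. These numbers depend on $a$ only through its mark, and the same values are used for cells $1$ and $N$.

Define
$$b_a=\frac2{1+\theta_a(1)}>1,\qquad y_1=0,\qquad y_{a+1}=y_a+b_a+b_{a+1}-2,$$
$$Y(z,i)=y_a+d\,b_a\theta_a(i).$$
The gaps $y_{a+1}-y_a$ lie between two positive constants. Hence $\Lambda=y_N$ is $\Theta(N)$.

Note that $b_a\theta_a(1)=2-b_a$. It follows that the value of $Y$ after the two steps is $y_a+d'b_a$ if $j'=1$, and $y_a-d'b_a\theta_a(0)$ if $j'=0$. The increment of $Y$ is therefore $d\,\zeta_a(i,j,j')$, where
$$\zeta_a(i,j,j')=b_a\left[\epsilon_a(j)\big(j'-(1-j')\theta_a(0)\big)-\theta_a(i)\right].$$
This quantity is bounded, and by (a.4) its mean given $i$ is zero. Let $\sigma^2>0$ be its largest conditional variance, over both values of $i$ and both kinds of cell.

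*Step 2: a weighted count of survivors.* Put
$$\varphi(y)=\sin^4(\pi y/\Lambda),\qquad Z_t=\operatorname{avg}_z\,\eta_t(z)\,\varphi(Y(z,\gamma_{2t})).$$
For large $N$, $Z_0\ge c_0$, where $c_0>0$ depends only on the channel. The $h$-th derivative of $\varphi$ is $O(N^{-h})$ for $h\le3$, and
$$\varphi''\ge-4(\pi/\Lambda)^2\varphi.$$
In cells $1$ and $N$, $\varphi(Y)=O(N^{-4})$. So the removal of particles changes $Z_{t+1}$ by only $O(N^{-4})$.

Let $\mathcal F_t$ be generated by the channel up to time $2t$. A second-order Taylor expansion gives
$$\mathbf E[Z_{t+1}\mid\mathcal F_t]\ge\vartheta Z_t-O(N^{-3}),\qquad\vartheta=1-2\pi^2\sigma^2/\Lambda^2.\tag{a.5}$$
A first-order expansion gives
$$Z_{t+1}-Z_t=N^{-1}\langle\eta_t,w_{ijj'}\rangle+O(N^{-2}),\qquad w_{ijj'}(z)=d\,N\varphi'(y_a)\zeta_a(i,j,j'),$$
where $(i,j,j')=(\gamma_{2t},\gamma_{2t+1},\gamma_{2t+2})$. The eight functions $w_{ijj'}$ are deterministic, odd and $O(1)$.

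The martingale differences $\Delta_{t+1}=Z_{t+1}-\mathbf E[Z_{t+1}\mid\mathcal F_t]$ consequently satisfy
$$\mathbf E\Delta_{t+1}^2\le\mathbf E(Z_{t+1}-Z_t)^2\le2N^{-2}\sum_{i,j,j'}\mathbf E\langle\eta_t,w_{ijj'}\rangle^2+O(N^{-4}).\tag{a.6}$$

*Step 3: survival.* Take
$$L=\left\lfloor\frac{\Lambda^2\ln N}{16\pi^2\sigma^2}\right\rfloor=\Theta(N^2\ln N).$$
For large $N$, $L\ge N^2$ and $\vartheta^L\ge N^{-1/4}$. Iterating (a.5),
$$Z_L\ge c_0N^{-1/4}-O(\ln N/N)+\sum_{t=1}^L\vartheta^{L-t}\Delta_t.$$
By (a.6) and Lemma 4, the last sum has variance $O(\ln^3N/N)$. Chebyshev's inequality gives
$$\Pr(Z_L=0)=O(N^{-1/2}\ln^3N).$$
By (6), $Z_L>0$ implies $U_{2L}\ne0$. This proves the first assertion.

*Step 4: independent droppings.* Here $\theta_a(i)=\theta_a$ does not depend on $i$. Solving (a.4) gives $b_a=1+q$ in unmarked cells and $b_a=1+2q$ in marked cells. Hence $\Lambda\ge2q(N-1)$, and
$$\mathbf E\zeta_a^2=p\,b_a^2(1-\theta_a^2)=4p(b_a-1)\le8pq.$$
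Thus
$$2L\ge(1-o(1))\frac{q}{256\pi^2p}\,n^2\ln n.$$
Since $256\pi^2<2600$, the stated value of $c$ is admissible. ◇

### Proof of Theorem 3

Consider tuples $\mathbf F=(F_i)$ of subspaces, one for each mode. Sums, intersections and inclusions are taken componentwise. Put $\mathbf K=(K_i)$ and
$$v(\mathbf F)=\sum_i\pi_i\dim F_i,\qquad\psi_k(\mathbf F)=\mathbf E\dim(U_k\cap F_{\gamma_k}),\qquad\bar\psi_k=2^{-k}\sum_{j=0}^k\binom kj\psi_{j+1}.$$
Then $\bar\psi_k(\mathbf F)=\bar\psi_k(\mathbf F\cap\mathbf K)$. Also $(U\cap F)+(U\cap F')\subseteq U\cap(F+F')$ for any subspaces, so
$$\bar\psi_k(\mathbf F)+\bar\psi_k(\mathbf F')\le\bar\psi_k(\mathbf F\cap\mathbf F')+\bar\psi_k(\mathbf F+\mathbf F').\tag{a.7}$$

Suppose $\mathbf F\subseteq\mathbf K$. Choose independent indices $J_i$ with $\Pr(J_i=j)=p_{ij}$, and put $F_i'=A_{J_i}^{-1}F_{J_i}$. Stationarity gives $\mathbf Ev(\mathbf F')=v(\mathbf F)$. The Markov property gives $\psi_{k+1}(\mathbf F)=\mathbf E\psi_k(\mathbf F')$. By Pascal's rule,
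$$\bar\psi_{k+1}(\mathbf F)=\tfrac12\bar\psi_k(\mathbf F)+\tfrac12\mathbf E\bar\psi_k(\mathbf F').\tag{a.8}$$

If moreover $\mathbf F\ne0$, then $F_i\ne A_j^{-1}F_j$ for some pair with $p_{ij}>0$. Otherwise, by irreducibility, all $F_i$ would have the same positive dimension. Induction would then give $U_k\supseteq F_{\gamma_k}$ for every $k\ge1$, contrary to the hypothesis.

Put $v_+=v(\mathbf F+\mathbf F')$ and $v_-=v(\mathbf F\cap\mathbf F')$. For the pair just found, $v_+-v_-\ge\pi_i$ on the event $J_i=j$. Hence
$$\mathbf E(v_+-v_-)^2\ge\kappa,\qquad\mathbf E\,\frac{v_++v_-}2=v(\mathbf F).$$

Let $\chi(v)=v(2n-v)/n$ and $\vartheta=1-\kappa/(4n^2)$. On $[0,n]$, $\chi$ is increasing and concave, and $v\le\chi(v)\le n$. Therefore
$$\mathbf E\,\frac{\chi(v_+)+\chi(v_-)}2=\mathbf E\,\chi\!\left(\frac{v_++v_-}2\right)-\frac{\mathbf E(v_+-v_-)^2}{4n}\le\chi(v(\mathbf F))-\frac\kappa{4n}\le\vartheta\chi(v(\mathbf F)).\tag{a.9}$$

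It now follows by induction that $\bar\psi_k(\mathbf F)\le\vartheta^k\chi(v(\mathbf F))$ for every tuple $\mathbf F$. For $k=0$ this holds because $\psi_1\le v$. For the inductive step, first replace $\mathbf F$ by $\mathbf F\cap\mathbf K$. The zero tuple is trivial, and otherwise (a.7)–(a.9) apply.

Finally, take every $F_i=\mathbb R^n$. Since $\dim U_k$ is nonincreasing,
$$\mathbf E\dim U_{k+1}\le\bar\psi_k(\mathbf F)\le n\vartheta^k.\qquad\Diamond$$

### Proof of Theorem 4

Write $K_i=\ker H_i$. The argument uses only that both matrices are invertible and that $n$ consecutive arrivals annihilate the subspace. It therefore applies to $V_k$ as well.

For a subspace $F$, put
$$\psi_k(F)=\mathbf E\dim(U_k\cap F),\qquad \Gamma_iF=A_i^{-1}(F\cap K_i).$$
Then $\dim\Gamma_iF\le\dim F$, and independence gives
$$\psi_{k+1}(F)=p\,\psi_k(\Gamma_1F)+q\,\psi_k(\Gamma_0F).$$
Let $M=\lceil p/q\rceil$, so that $p^M\ge p/e$ and $pM\ge p/(2q)$.

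*Step 1: runs of arrivals displace every subspace.* The subspaces
$$\mathcal N_i=\{x:A_1x,\dots,A_1^ix\in K_1\}$$
decrease from $\mathcal N_0=\mathbb R^n$ to $\mathcal N_n=0$. Put
$$d_i(F)=\dim(F\cap\mathcal N_i)-\dim(F\cap\mathcal N_{i+1})$$
for $i\ge0$, and $d_i(F)=0$ for $i<0$. Each $d_i$ is nondecreasing in $F$, and $\sum_id_i(F)=\dim F$.

Since $\Gamma_1^jF=\mathcal N_j\cap A_1^{-j}F$,
$$d_{i-j}(F)=0\quad\Longrightarrow\quad d_i(\Gamma_1^jF)=0.$$
For $i<j$ this is immediate. For $i\ge j$, any $x\in\Gamma_1^jF\cap\mathcal N_i$ has $A_1^jx\in F\cap\mathcal N_{i-j}\subseteq\mathcal N_{i-j+1}$, so $x\in\mathcal N_{i+1}$.

Let $v=\dim F\ge1$. It follows that
$$D_j:=v-\dim(F\cap\Gamma_1^jF)\ge\sum_{i:\ d_{i-j}(F)=0}d_i(F).$$
Consider the first $\lceil M/2\rceil$ indices $i$ with $d_i(F)>0$, or all of them if there are fewer. Their values $d_i(F)$ sum to at least $\min(v,M/2)$. For each such $i$, at most $M/2$ values $j\ge1$ have $d_{i-j}(F)>0$. Since $M\le n$ and $v\le n$,
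$$\frac1M\sum_{j=1}^MD_j\ge\frac14\min(v,M)\ge\frac{vM}{4n}.\tag{a.10}$$

*Step 2: iteration.* Let $\xi_1,\xi_2,\dots$ be independent. Each equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,M\}$. Put $\bar\psi_h=\mathbf E\psi_{\xi_1+\dots+\xi_h}$. This function satisfies (a.7) for single subspaces, and
$$\bar\psi_{h+1}(F)=\tfrac12\bar\psi_h(F)+\tfrac12\mathbf E\bar\psi_h(F').$$
Here $F'$ is the image of $F$ under a random word in $\Gamma_0,\Gamma_1$. The length of the word is uniform on $\{1,\dots,M\}$, and its letters have the law of the channel.

Let $D=v-\dim(F\cap F')$. Then $\dim(F+F')\le v+D$. Keeping only the words that consist entirely of arrivals, (a.10) and the Cauchy–Schwarz inequality give
$$\mathbf E(D/v)^2\ge\frac{p^MM^2}{16n^2}\ge\frac{pM^2}{16e\,n^2}.$$
For $0\le x\le1$, $\frac12(\sqrt{1-x}+\sqrt{1+x})\le1-x^2/8$. Induction from $\bar\psi_0(F)=\dim F$, using (a.7), therefore yields
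$$\bar\psi_h(F)\le\left(1-\frac{pM^2}{128e\,n^2}\right)^h\sqrt{n\dim F}.$$

Since $\xi_1+\dots+\xi_h\le hM$, the choice $F=\mathbb R^n$ bounds $\mathbf E\dim U_{hM}$. Adding the same bound for $V_{hM}$,
$$\Pr(\tau>hM)\le2n\exp\left(-\frac{hpM^2}{128e\,n^2}\right).$$
Summation over $h$ gives
$$\mathbf E\tau\le M+\frac{128e}{pM}\,n^2(1+\ln2n).$$
The claim follows from $M\le n$, $pM\ge p/(2q)$ and $256e<696$. ◇
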